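\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title{Exact Besov Regularity and Support of\\ L\'evy Adaptive B-spline Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The L\'evy adaptive B-spline (LABS) model represents a regression function as a Poisson sum of B-splines with random knots. Park, Oh and Lee stated a sufficient condition for this sum to lie in a Besov space $\BB^\alpha_{p,q}$. In this paper, we give a necessary and sufficient condition. It is a deterministic three-series test, valid for every L\'evy measure, every bounded generating function, every $\alpha>0$ and all $0<p,q<\infty$. For uniform knots we reduce it to a single integral, except at three values of $\alpha$ per degree at most. The critical smoothness of the component of degree $k$ is $k/\max(1,\gamma)+1/\max(p,\gamma)$, where $\gamma$ is the Blumenthal--Getoor index of the coefficients. For general knot distributions we show that the earlier sufficient condition fails, and we find the optimal conclusion under its hypothesis. Finally, we identify the support of the prior in the Besov norm, which strengthens the known support theorem in the $L_p$ norm.

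\bigskip
\noindent Key words: Besov Space; Blumenthal--Getoor Index; Free-Knot Spline; L\'evy Random Measure; Three-Series Theorem.
\end{abstract}

\section{Introduction}

Consider the regression model
\[
y_i=\eta(x_i)+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}\mathcal N(0,\sigma^2),\quad i=1,\dots,n,
\]
with a mean function $\eta$ on $[0,1]$ that may have jumps and peaks as well as smooth stretches. Park, Oh and Lee (2021) introduced the LABS prior for such functions. Under this prior, $\eta$ is a Poisson sum of B-splines with degrees in a finite set $S$, and each B-spline has its own knots. Their Theorem 2 states that $\eta\in\BB^\alpha_{p,q}$ almost surely for $\alpha<\min(S)+1/p$, provided that the L\'evy measures integrate $1\wedge|\beta|$, where $\beta$ is the coefficient. Their Theorem 3 states that, for finite L\'evy measures, each $L_p$ ball around a Besov function has positive probability. We determine exactly when $\eta$ lies in a given Besov space, and which functions it approximates in the norm of that space.

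Three lines of work bear on these questions. The first treats random expansions. Abramovich, Sapatinas and Silverman (2000) and Bochkina (2013) studied overcomplete wavelet dictionaries. Wolpert, Clyde and Tu (2011) gave sufficient conditions for a location--scale L\'evy adaptive regression kernel (LARK) model to inherit the regularity of its generator. The second line describes the Besov regularity of L\'evy processes and white noises through the Blumenthal--Getoor index; see Aziznejad and Fageot (2020) and the references there. Neither covers free-knot B-splines, whose shape degenerates when some of the knots come together.

The third line concerns infinitely divisible laws on function spaces. Braverman and Samorodnitsky (1998) characterized the symmetric infinitely divisible processes with paths in an Orlicz space satisfying the $\Delta_2$ condition. Van Neerven and Riedle (2024), using the moment bounds of Dirksen (2014), characterized L\'evy measures on $L_p$ for $1<p<\infty$, and Griffiths and Riedle (2024) treated Besov spaces with $p=q$. Van Neerven and Riedle also gave a criterion on UMD spaces, which include $\BB^\alpha_{p,q}$ for $1<p,q<\infty$. That criterion asks for the expectation of a random operator norm to be finite.

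Our contributions are as follows.
\begin{enumerate}
\item We give an explicit deterministic criterion for $\eta\in\BB^\alpha_{p,q}$ (Theorem \ref{thm:1}). It applies to each generating function and L\'evy measure separately, and needs no symmetry or product structure. It allows $p\ne q$ and exponents at most one.
\item We evaluate the criterion for uniform knots and arbitrary coefficient measures (Theorem \ref{thm:2}). Once the index $\gamma$ exceeds one, near-collisions of knots reduce the contribution of the degree from $k$ to $k/\gamma$.
\item We show that Theorem 2 of Park, Oh and Lee (2021) does not hold in its stated generality. For arbitrary knots, its hypothesis gives the range $\alpha<1/p$ and no more (Theorem \ref{thm:3}).
\item We identify the support of the prior in the Besov norm, for finite and infinite L\'evy measures (Theorem \ref{thm:4}).
\end{enumerate}

Section \ref{sec:lark} sets up the LARK model. Section \ref{sec:labs} specifies the LABS model and states the theorems. Section \ref{sec:concl} discusses what remains open. All proofs are in Appendix \ref{app}.

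\section{L\'evy adaptive regression kernels}\label{sec:lark}

Let $\Omega$ be a Polish space, and let the generating function $g$ be bounded and measurable on $[0,1]\times\Omega$. We write $z=(\beta,\omega)$. A L\'evy measure is a measure $\nu$ on $(\R\setminus\{0\})\times\Omega$ with $\int(1\wedge\beta^2)\,d\nu<\infty$. Let $N=\sum_i\delta_{z_i}$ be a Poisson random measure with intensity $\nu$. Let $\chi$ be the indicator of a Borel subset of $\{|\beta|\le1\}$ such that $\int(1-\chi)(1\wedge|\beta|)\,d\nu<\infty$. The LARK mean function is a jointly measurable version of
\begin{equation}\label{eq:lark}
\eta(x)=\int\beta g(x,\omega)\,(N-\chi\nu)(dz).
\end{equation}
Under the condition
\begin{equation}\label{eq:L1}
\int(1\wedge|\beta|)\,d\nu<\infty
\end{equation}
one can take $\chi=0$, and then $\eta=\sum_i\beta_ig(\cdot,\omega_i)$.

Only finitely many points have $|\beta|>1$. The contribution of the others has moments of every order, bounded uniformly in $x$. Hence $\eta\in L_p[0,1]$ almost surely for all $p<\infty$.

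\section{L\'evy adaptive B-spline regression}\label{sec:labs}

\subsection{B-spline Basis}

Let $\Omega_k=\{\xi:0<\xi_1<\dots<\xi_{k+2}<1\}$, and let $\mathcal U_k$ be the uniform distribution on $\Omega_k$. The B-spline $B_0(\cdot;\xi)$ is the indicator of $[\xi_1,\xi_2)$. For $k\ge1$, in divided difference notation,
\begin{equation}\label{eq:bsp}
B_k(x;\xi)=[\xi_2,\dots,\xi_{k+2}](\cdot-x)_+^k-[\xi_1,\dots,\xi_{k+1}](\cdot-x)_+^k.
\end{equation}
This is the function given by the Cox--de Boor recursion. It takes values in $[0,1]$ and vanishes outside $[\xi_1,\xi_{k+2}]$ (DeVore and Lorentz, 1993, Chapter 5).

\subsection{Model Specification}

Let $S$ be a finite set of degrees, and for $k\in S$ let $\nu_k$ be a nonzero L\'evy measure on $(\R\setminus\{0\})\times\Omega_k$. The LABS mean function is
\[
\eta=\sum_{k\in S}\eta_k,\qquad \eta_k(x)=\int\beta B_k(x;\xi)\,(N_k-\chi_k\nu_k)(d\beta,d\xi),
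\]
with independent Poisson measures $N_k$. We take $\chi_k=0$ if $\nu_k$ satisfies \eqref{eq:L1}, and $\chi_k=\I\{|\beta|\le1\}$ otherwise. This is \eqref{eq:lark} with $\Omega$ the disjoint union of the $\Omega_k$.

We say that the knots are \emph{uniform} if $\nu_k=\rho_k\otimes\mathcal U_k$ for all $k$. In their computations, Park, Oh and Lee (2021) use uniform knots with $\rho_k=M_k\mathcal N(0,\phi_k^2)$, a gamma hyperprior on $M_k$, and an intercept $\beta_0$.

\subsection{Regularity and support of the LABS model}

Fix $\alpha>0$, $0<p,q<\infty$ and an integer $r>\alpha$. For the LABS model we also take $r>\max(S)$. Put $\Delta_h^rf(x)=\sum_{l=0}^r(-1)^{r-l}\binom rl f(x+lh)$ if $x+rh\le1$, and $\Delta_h^rf(x)=0$ otherwise.

\begin{definition}
Let $\omega_r(f,t)_p=\sup_{0<h\le t}\|\Delta^r_hf\|_p$. The Besov space $\BB=\BB^\alpha_{p,q}$ consists of the $f\in L_p[0,1]$ with
\[
\|f\|_{\BB}=\|f\|_p+\Big(\int_0^\infty[t^{-\alpha}\omega_r(f,t)_p]^q\frac{dt}t\Big)^{1/q}<\infty .
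\]
\end{definition}
All choices of $r>\alpha$ give equivalent quasi-norms (DeVore and Lorentz, 1993, Section 2.10). Let $\mu(dh)=h^{-\alpha q-1}dh$ on $(0,1)$, and for a function $\varphi(h,x)$ let
\[
\|\varphi\|_*=\Big(\int\|\varphi(h,\cdot)\|_p^q\,\mu(dh)\Big)^{1/q}.
\]

The criterion uses two truncations, one at each location and scale, and one at each scale.

\begin{definition}\label{def:2}
Let $D(h,x,z)=\beta\,\Delta_h^r g(\cdot,\omega)(x)$, and define in turn
\begin{align*}
b(h,x)&=\inf\Big\{t>0:\int1\wedge(D/t)^2\,d\nu\le1\Big\},&
m(h,x)&=\int D\,\big(\I\{|D|\le b\}-\chi\big)\,d\nu,\\
F(h,z)^p&=\int_0^1|D|^p\,\I\{|D|>b\}\,dx,&
c(h)&=\inf\Big\{t>0:\int1\wedge(F/t)^p\,d\nu\le1\Big\},\\
G(z)^q&=\int F^q\,\I\{F>c\}\,d\mu.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:1}
The function \eqref{eq:lark} lies in $\BB^\alpha_{p,q}$ almost surely if and only if $g(\cdot,\omega)\in\BB^\alpha_{p,q}$ for $\nu$-almost every $z$ and
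\begin{equation}\label{eq:three}
\big\|\,b+|m|\,\big\|_*<\infty,\qquad \int c^q\,d\mu<\infty,\qquad \int(1\wedge G^q)\,d\nu<\infty.
\end{equation}
If the condition on $g$ holds and \eqref{eq:three} fails, then $\PP(\eta\in\BB^\alpha_{p,q})=0$.
\end{theorem}

The three conditions control the small terms at one location, the remaining terms at one scale, and the terms that dominate a whole scale. Thresholds like $b$ are a familiar device for infinitely divisible laws; compare Braverman and Samorodnitsky (1998) and Marcus and Rosi\'nski (2001). Iterated truncation also occurs in the criteria of Kallenberg and Szulga (1989) for multiple Poisson integrals. Here the second threshold $c$ is what handles $p\neq q$.

We next evaluate \eqref{eq:three} for uniform knots. For $t>0$ and $0\le\theta\le2$, let
\[
a_k(t)=\inf\{a\ge0:\rho_k(a<|\beta|\le1)\le t\},\qquad
s_k(\theta)=\frac{k}{1\vee\theta}+\frac1{p\vee\theta}.
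\]
Thus $a_k(t)$ is roughly the size of the $t$th largest coefficient. If $s_k(2)<\alpha<k+1/p$, the equation $s_k(\theta)=\alpha$ has a unique solution $\theta_k\in(0,2)$. For $\theta\ne p$ put $\Phi_\theta(0)=0$ and
\[
\Phi_\theta(y)=\begin{cases}
y^q,&\theta>p\wedge q,\\
y^\theta\big(1+\log_+(1/y)\big),&\theta=q<p,\\
y^\theta,&\theta<p\wedge q.
\end{cases}
\]

\begin{theorem}\label{thm:2}
Suppose that the knots are uniform. If $\alpha\ge\min(S)+1/p$, then $\PP(\eta\in\BB^\alpha_{p,q})<1$. Let $\alpha<\min(S)+1/p$ and $\alpha\notin\{s_k(1),s_k(p\wedge2),s_k(2)\}$ for all $k\in S$. Then $\PP(\eta\in\BB^\alpha_{p,q})=1$ if
\begin{equation}\label{eq:test}
\int_1^\infty\Phi_{\theta_k}\big(t^{1/\theta_k}a_k(t)\big)\frac{dt}t<\infty\qquad\text{for every $k\in S$ with $\alpha>s_k(2)$,}
\end{equation}
and $\PP(\eta\in\BB^\alpha_{p,q})=0$ otherwise.
\end{theorem}

The logarithm at $\theta=q$ is analogous to the one in L.~Schwartz's classical criterion for stable sequences in $\ell_\theta$.

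\begin{corollary}\label{cor:1}
Suppose that the knots are uniform. Let $\gamma_k=\inf\{\theta>0:\int_{|\beta|\le1}|\beta|^\theta d\rho_k<\infty\}$ and
\[
\alpha^*=\min_{k\in S}\Big\{\frac k{1\vee\gamma_k}+\frac1{p\vee\gamma_k}\Big\}.
\]
Then $\PP(\eta\in\BB^\alpha_{p,q})=1$ for $\alpha<\alpha^*$, and $\PP(\eta\in\BB^\alpha_{p,q})<1$ for $\alpha>\alpha^*$. If each $\rho_k$ is finite, gamma, symmetric gamma or symmetric stable, the probability is also less than one at $\alpha=\alpha^*$.
\end{corollary}

For example, take $p\ge2$. Cubic B-splines with $1.8$-stable coefficients have critical smoothness $5/3+1/p$. They are therefore rougher than quadratic B-splines with gamma coefficients, for which it is $2+1/p$.

Under \eqref{eq:L1} and for $p\ge1$, we get $\alpha^*=\min(S)+1/p$. So the range stated by Park, Oh and Lee (2021) is correct and sharp for uniform knots. It is also correct for finite L\'evy measures, which covers their applications. Their proof, however, treats the Besov seminorm of $B_k(\cdot;\xi)$ as independent of $\xi$, and the statement fails for other knot distributions.

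\begin{theorem}\label{thm:3}
(a) If every $\nu_k$ satisfies \eqref{eq:L1}, then $\eta\in\BB^\alpha_{p,q}$ almost surely for $p\ge1$ and $\alpha<1/p$.

(b) Let $k\ge1$, and let $\rho$ be any infinite measure on $\R\setminus\{0\}$ with $\int(1\wedge|\beta|)\,d\rho<\infty$. There is a probability measure $\pi$ on $\Omega_k$ such that, for $S=\{k\}$ and $\nu_k=\rho\otimes\pi$, we have $\PP(\eta\in\BB^{1/p}_{p,q})=0$ for all $0<p,q<\infty$.
\end{theorem}

The last theorem concerns the support in the Besov norm,
\[
\Sigma=\{\eta_0\in\BB:\ \PP(\|\eta-\eta_0\|_{\BB}<\delta)>0\text{ for all }\delta>0\}.
\]
Let $\BB^\circ$ be the closure of $C_c^\infty(0,1)$ in $\BB$. Let $\eta_\infty$ be the sum of those $\eta_k$ for which $\nu_k$ is infinite.

\begin{theorem}\label{thm:4}
Let $1\le p,q<\infty$, and suppose that $\eta_\infty\in\BB$ almost surely. Suppose that for some $k\in S$ with $\alpha<k+1/p$, the measure $\nu_k$ charges every nonempty open subset of $(\R\setminus\{0\})\times\Omega_k$. Then $\Sigma$ is a translate of $\BB^\circ$. If each L\'evy measure is finite or symmetric in $\beta$, then $\Sigma=\BB^\circ$. If $\alpha<1/p$, then $\Sigma=\BB$ in all cases.
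\end{theorem}

For the hierarchical prior of Park, Oh and Lee (2021) we have $\eta_\infty=0$. Conditioning on the $M_k$ shows that its support is $\beta_0+\BB^\circ$ for every $\alpha<\max(S)+1/p$. Their $L_p$ support theorem follows from the case $\alpha<1/p$, because Besov spaces grow as $\alpha$ decreases and $\|\cdot\|_p\le\|\cdot\|_\BB$.

\section{Conclusions}\label{sec:concl}

We have characterized the Besov spaces with finite $p$ and $q$ that carry a LABS prior, and we have identified its support in their norms. Theorem \ref{thm:1} has no exceptional parameters. The closed form in Theorem \ref{thm:2} omits at most three values of $\alpha$ per degree, at which one has to use \eqref{eq:three} itself. We have not obtained a criterion for $p=\infty$ or $q=\infty$. Our results concern the prior, and we make no claim about posterior contraction rates.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
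\item Abramovich, F., Sapatinas, T. and Silverman, B. W. (2000). Stochastic expansions in an overcomplete wavelet dictionary. \emph{Probab. Theory Related Fields} 117, 133--144.
\item Aziznejad, S. and Fageot, J. (2020). Wavelet analysis of the Besov regularity of L\'evy white noise. \emph{Electron. J. Probab.} 25. arXiv:1801.09245.
\item Bochkina, N. (2013). Besov regularity of functions with sparse random wavelet coefficients. arXiv:1310.3720.
\item Braverman, M. and Samorodnitsky, G. (1998). Symmetric infinitely divisible processes with sample paths in Orlicz spaces and absolute continuity of infinitely divisible processes. \emph{Stochastic Process. Appl.} 78, 1--26.
\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Dirksen, S. (2014). It\^o isomorphisms for $L^p$-valued Poisson stochastic integrals. \emph{Ann. Probab.} 42, 2595--2643.
\item Griffiths, M. and Riedle, M. (2024). Regularisation of cylindrical L\'evy processes in Besov spaces. arXiv:2409.13880.
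\item Kallenberg, O. and Szulga, J. (1989). Multiple integration with respect to Poisson and L\'evy processes. \emph{Probab. Theory Related Fields} 83, 101--134.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Marcus, M. B. and Rosi\'nski, J. (2001). $L^1$-norm of infinitely divisible random vectors and certain stochastic integrals. \emph{Electron. Commun. Probab.} 6, 15--29.
\item van Neerven, J. and Riedle, M. (2024). L\'evy measures on Banach spaces. arXiv:2406.09362.
\item Park, S., Oh, H.-S. and Lee, J. (2021). L\'evy adaptive B-spline regression via overcomplete systems. arXiv:2101.12179. Published in \emph{Statist. Sinica} 33 (2023), 2715--2737. Statements and theorem numbers quoted here are those of the arXiv version.
\item Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser.
\item Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Ann. Statist.} 39, 1916--1962.
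\end{list}}

\appendix
\section{Proof of Theorems 1--4}\label{app}

Constants in $\lesssim$ may depend on the fixed exponents and measures, but not on variables such as $h,x,z,j,t$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4): for measurable $H\ge0$,
\[
\E\sum_{i_1,\dots,i_s\text{ distinct}}H(z_{i_1},\dots,z_{i_s},N)=\int\E H(z_1,\dots,z_s,N+\delta_{z_1}+\dots+\delta_{z_s})\,d\nu^{\otimes s}.
\]

\subsection{Proof of Theorem \ref{thm:1}}

The first two lemmas are standard. We include proofs that cover all exponents.

\begin{lemma}\label{lem:norm}
$\|f\|_\BB\asymp\|f\|_p+\|\Delta^rf\|_*$.
\end{lemma}
\begin{proof}
The bound $\gtrsim$ is immediate. For the converse, sum $(-1)^{r-j+l}\binom rj\binom rl f(x+jh+jls)$ over $0\le j,l\le r$ in both orders. This gives
\[
\Delta_h^rf(x)=\sum_{l=1}^r(-1)^l\binom rl\big[\Delta^r_{ls}f(x+lh)-\Delta^r_{h+ls}f(x)\big].
\]
All points lie in $[0,1]$ when $x\le1/2$ and $h,s\le t\le1/(4r^2)$, and reflection covers $x>1/2$. Take $L_p$ norms, raise to the power $q$ and average over $s$. We obtain $\omega_r(f,t)_p^q\lesssim t^{-1}\int_0^{(r+1)t}\|\Delta_s^rf\|_p^q\,ds$. Now integrate against $t^{-\alpha q-1}dt$, and use $\omega_r(f,t)_p\lesssim\|f\|_p$ for larger $t$.
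\end{proof}

\begin{lemma}\label{lem:quant}
Let $Y(h,x)\ge0$ be a measurable random field with $\|Y\|_*<\infty$ almost surely. Let $y(h,x)\geq0$ be measurable and nonrandom, with $\PP(Y(h,x)\ge y(h,x))\ge\delta>0$ for all $(h,x)$. Then $\|y\|_*<\infty$.
\end{lemma}
\begin{proof}
Choose $K$ so that $A=\{\|Y\|_*\le K\}$ has probability at least $1-\delta/2$, and put $u=p\wedge q$. Then $(\delta/2)y^u\le\E[\I_AY^u]$. By Minkowski's inequality, $\|(\E[\I_AY^u])^{1/u}\|_*\le K$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\lambda$ be a $\sigma$-finite measure, and let $\varphi(t,z)\ge0$ be measurable with $\nu(\varphi(t,\cdot)>0)\le1$ for all $t$. If $\int\big(1\wedge\int\varphi\,d\lambda\big)d\nu>M\ge1/2$, then
\[
\PP\Big(\int\max_i\varphi(t,z_i)\,\lambda(dt)\ge\frac M{2e}\Big)\ge\frac1{12e^2}.
\]
\end{lemma}
\begin{proof}
Take bounded $\varphi_n\uparrow\varphi$ supported on rectangles with sides of finite measure, and consider $\varphi_n/(1\vee\int\varphi_n\,d\lambda)$. By monotone convergence, a multiple $\tilde\varphi\le\varphi$ of one of these functions satisfies $\Psi(z):=\int\tilde\varphi\,d\lambda\le1$ and $\int\Psi\,d\nu=M$. Put
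\[
T=\sum_i\int\tilde\varphi(t,z_i)\,\I\{N(\varphi(t,\cdot)>0)=1\}\,\lambda(dt)\le\int\max_i\varphi(t,z_i)\,\lambda(dt).
\]
The Mecke formula gives $\E T\ge M/e$. Since $T\le\sum_i\Psi(z_i)$, we have $\E T^2\le M^2+M\le3M^2$. The Paley--Zygmund inequality completes the proof.
\end{proof}

Read $1\wedge(y/0)$ as $\I\{y>0\}$. Call finite measurable functions $b(h,x),c(h)\ge0$ \emph{admissible} if, for some $K$ and all $h,x$,
\begin{equation}\label{eq:adm}
\int1\wedge(|D|/b)^2\,d\nu\le K,\qquad\int1\wedge(F/c)^p\,d\nu\le K.
\end{equation}
Here $m,F,G$ are formed from $b,c$ as in Definition \ref{def:2}. Admissibility implies $\nu(|D|>b)\le K$ and $\nu(F>c)\le K$. As $|D|\lesssim|\beta|$, the integral defining $m$ then converges absolutely.

The thresholds of Definition \ref{def:2} are admissible with $K=1$. Indeed, $b$ is finite because $\int(1\wedge D^2)\,d\nu<\infty$. Next, $c$ is finite because $\nu(|D|>b)\le1$ gives $\int_{|\beta|\le1}F^p\,d\nu<\infty$. Monotone convergence gives \eqref{eq:adm}. By dominated convergence, each integral in \eqref{eq:adm} equals one when its threshold is positive.

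\medskip\noindent\textbf{Sufficiency.} We prove sufficiency for \emph{any} admissible pair. Let
\[
D_1=D\,\I\{|D|>b,\ F\le c\},\qquad D_2=D\,\I\{|D|>b,\ F>c\}.
\]
Then $\Delta_h^r\eta(x)=m+V_0+V_1+V_2$, where
\[
V_0=\int D\,\I\{|D|\le b\}\,d(N-\nu),\qquad V_1=\int D_1\,dN,\qquad V_2=\int D_2\,dN.
\]
We show that $\|V_0\|_*$, $\|V_1\|_*$ and $\|V_2\|_*$ are almost surely finite, without using the condition on $m$. Lemma \ref{lem:norm} then gives sufficiency.

Since $e^y-1-y\le y^2$ on $[-1,1]$, we have $\E e^{\pm V_0/b}\le e^K$ when $b>0$. Also $V_0=0$ when $b=0$. Hence $\E|V_0|^u\lesssim b^u$ for $u=p\vee q$, and Minkowski's inequality gives $\E\|V_0\|_*^u\lesssim\|b\|_*^u<\infty$.

For $V_1$, fix $h$. The count $n(x)=N(|D(h,x,\cdot)|>b(h,x))$ is Poisson with mean at most $K$, and
\[
\|V_1(h,\cdot)\|_p^p\le\sum_iQ(z_i,N),\qquad Q(z,N)=\int_0^1 n(x)^p|D_1(h,x,z)|^p\,dx.
\]
Fix an integer $L\ge q/p$. Adding at most $L$ points to $N$ increases $n(x)$ by at most $L$. After such an addition, Minkowski's inequality bounds the $L_L(\PP)$ norm of $Q(z,\cdot)$ by $CF^p\I\{F\le c\}$, evaluated at $(h,z)$. Expand $(\sum_iQ(z_i,N))^L$ according to which indices coincide. By the Mecke formula and H\"older's inequality, a partition with block sizes $l_1,\dots,l_s$ contributes to the expectation at most
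\[
C\prod_{j=1}^s\int F^{pl_j}\I\{F\le c\}\,d\nu\le CK^sc^{pL}.
\]
Thus $\E\|V_1(h,\cdot)\|_p^q\lesssim c(h)^q$, and $\E\|V_1\|_*^q<\infty$.

For $V_2$, note that only finitely many points have $G>1$, and each has $\|D_2(\cdot,\cdot,z_i)\|_*<\infty$ by the condition on $g$. Let $V_2'$ be the sum over the other points. The count $n'(h)=N(F(h,\cdot)>c(h))$ is Poisson with mean at most $K$, and
\[
\|V_2'(h,\cdot)\|_p^q\le n'(h)^{q(1\vee1/p)}\sum_iF(h,z_i)^q\,\I\{F(h,z_i)>c(h),\ G(z_i)\le1\}.
\]
The Mecke formula gives $\E\|V_2'\|_*^q\lesssim\int G^q\I\{G\le1\}\,d\nu<\infty$.

\medskip\noindent\textbf{Necessity.} Suppose that $\eta\in\BB$ almost surely, and use the thresholds of Definition \ref{def:2}. Take a Poisson measure of intensity $2\nu$ with points $\bar z_i$, marked by independent fair signs $\varepsilon_i$. The signs split it into $N$ and an independent copy, which generates a copy $\eta'$ of $\eta$. The compensators cancel, so
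\[
\Delta_h^r(\eta-\eta')(x)=\sum_i\varepsilon_iD(h,x,\bar z_i).
\]
Let $R(h,x)=(\sum_iD(h,x,\bar z_i)^2)^{1/2}$. Given the points, the Paley--Zygmund inequality shows that the signed sum has modulus at least $R/2$ with probability at least $3/16$. Lemma \ref{lem:quant}, applied conditionally, gives
\begin{equation}\label{eq:R}
\|R\|_*<\infty\quad\text{almost surely.}
\end{equation}
In particular, $\sup_i\|D(\cdot,\cdot,z_i)\|_*<\infty$ almost surely. Hence $g(\cdot,\omega)\in\BB$ for $\nu$-almost every $z$, and
\begin{equation}\label{eq:big}
\nu\big(\|D(\cdot,\cdot,z)\|_*>K\big)<\infty\quad\text{for some }K.
\end{equation}

If $b(h,x)>0$, then $\sum_i1\wedge(D(h,x,z_i)/b)^2$ has mean one and variance at most one. So $\PP(R\ge b/2)\ge9/32$, and Lemma \ref{lem:quant} gives $\|b\|_*<\infty$.

If $c(h)>0$, apply Lemma \ref{lem:sparse} with $\lambda=dx$, $\varphi=|D/c|^p\I\{|D|>b\}$ and $M=1/2$. It shows that $\|R(h,\cdot)\|_p\ge(4e)^{-1/p}c(h)$ with probability at least $1/(12e^2)$. Lemma \ref{lem:quant}, for fields that do not depend on $x$, gives $\int c^q\,d\mu<\infty$.

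Suppose that $\int(1\wedge G^q)\,d\nu=\infty$. Lemma \ref{lem:sparse} with $\lambda=\mu$ and $\varphi=F^q\I\{F>c\}$ then gives $\PP(\|R\|_*^q\ge M/(2e))\ge1/(12e^2)$ for every $M\geq1/2$. This contradicts \eqref{eq:R}.

The sufficiency argument now shows that $\|V_0+V_1+V_2\|_*<\infty$ almost surely. Hence $\|m\|_*<\infty$, and \eqref{eq:three} holds.

\medskip\noindent\textbf{Zero--one law.} Under the condition on $g$, the finite sum $\sum_{|\beta_i|>1/n}\beta_ig(\cdot,\omega_i)$ lies in $\BB$. So for each $n$, the event $\{\eta\in\BB\}$ is determined, up to a null set, by the restriction of $N$ to $\{|\beta|\le1/n\}$. By Kolmogorov's zero--one law, its probability is zero or one. \qed

\subsection{Proof of Theorem \ref{thm:2} and Corollary \ref{cor:1}}

We begin with the differences of one B-spline. Put $h_0=1/(8r)$, $w=2(\xi_{k+1}-\xi_1)$ and
\[
\Gamma=\{\xi\in\Omega_k:1/4\le\xi_1\le1/2,\ \xi_{k+2}\ge7/8\}.
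\]

\begin{lemma}\label{lem:spline}
There are constants $C,c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $\xi,h,x$, with $I$ ranging over the sets of $k$ indices different from $i$,
\[
|\Delta_h^rB_k(x;\xi)|\le C\sum_i\I\{x\le\xi_i\le x+rh\}\sum_I\prod_{l\in I}\Big(1\wedge\frac h{|\xi_l-\xi_i|}\Big).
\]
\item[(b)] For $h\le h_0$ and $1/4\le x\le1/2$,
\[
\mathcal U_k\big(|\Delta_h^rB_k(x;\xi)|\ge c_0h^k\big)\ge c_0h,\qquad
\mathcal U_k\big(|\Delta_h^rB_k(x;\xi)|\ge c_0\big)\ge c_0h^{k+1}.
\]
\item[(c)] If $\xi\in\Gamma$ and $w\le h\le h_0$, then $\|\Delta_h^rB_k(\cdot;\xi)\|_p\ge c_0h^{1/p}$.
\item[(d)] $B_k(\cdot;\xi)\in\BB$ if and only if $\alpha<k+1/p$. In that case $\xi\mapsto B_k(\cdot;\xi)$ is continuous from $\Omega_k$ to $\BB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $k=0$ is clear. For $k\ge1$ put $\phi(y)=\sum_l(-1)^{r-l}\binom rl(y-l)_+^k$. Since $r>k$, this function is supported in $[0,r]$, and its weak derivatives up to order $k$ are bounded. By \eqref{eq:bsp}, $\Delta_h^rB_k(x;\xi)$ is the difference of two divided differences of $\phi$, each at $k+1$ of the nodes $y_i=(\xi_i-x)/h$.

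Consider one of them. It vanishes unless one of its nodes, say $y_i$, lies in $[0,r]$. Call a node far if it lies outside $[-1,r+1]$, and let $P(y)=\prod_{\rm far}(y-y_l)$. By the explicit formula for divided differences, ours equals the divided difference of $\phi/P$ at the remaining nodes, which has order at most $k$. The derivatives of $\phi/P$ up to order $k$ are bounded by
\[
C\prod_{\rm far}\operatorname{dist}(y_l,[0,r])^{-1}\lesssim\prod_{l\ne i}\big(1\wedge|y_l-y_i|^{-1}\big),
\]
where the last product runs over the other $k$ nodes. This proves (a).

(b), (c) Put $y=x+rh$. If $y-h<\xi_1$, then $\Delta_h^rB_k(x;\xi)=B_k(y;\xi)$. The first and last polynomial pieces satisfy
\begin{align*}
B_k(y;\xi)&=\frac{(y-\xi_1)^k}{\prod_{l=2}^{k+1}(\xi_l-\xi_1)}\ge(y-\xi_1)^k,&&\xi_1\le y<\xi_2,\\
B_k(y;\xi)&=\frac{(\xi_{k+2}-y)^k}{\prod_{l=2}^{k+1}(\xi_{k+2}-\xi_l)}\ge(\xi_{k+2}-y)^k,&&\xi_{k+1}\le y<\xi_{k+2}.
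\end{align*}
For the first bound in (b), place $\xi_1$ in $(y-h,y-h/2)$ and the other knots in $(7/8,1)$. For the second, place $k+1$ knots in $(y-h,y)$ and the last in $(7/8,1)$. For (c), integrate over $y\in(\xi_1+h/2,\xi_1+h)$. In each case $y\le5/8$.

(d) Part (a) gives $\|\Delta_h^rB_k\|_p\le C_\xi h^{k+1/p}$, with $C_\xi$ locally bounded. For small $h$, the first piece gives the reverse bound, by integration over $y\in(\xi_1+h/2,\xi_1+h)$. Continuity in $\BB$ follows from continuity in $L_p$, Lemma \ref{lem:norm} and dominated convergence.
\end{proof}

Lemma \ref{lem:spline}(d) and Theorem \ref{thm:1} give the first assertion of Theorem \ref{thm:2}, and also the zero--one law for $\alpha<\min(S)+1/p$. It remains to show that \eqref{eq:test} is equivalent to almost sure membership.

Fix $k$, and write $\rho=\rho_k$ and $a=a_k$. When $\theta=\theta_k$ is defined, put $\zeta(t)=t^{1/\theta}a(t)$. Since $a$ is a decreasing rearrangement,
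\begin{equation}\label{eq:rearr}
\int_{|\beta|\le1}H(|\beta|)\,d\rho=\int_0^\infty H(a(t))\,dt\qquad\text{for }H\ge0\text{ with }H(0)=0.
\end{equation}
Because $\alpha<k+1/p$, the case $\theta<p$ forces $k\ge1$, $\theta>1$ and $\alpha=1/p+k/\theta$.

\medskip\noindent\textbf{Sufficiency.} It is enough to treat each $\eta_k$, so let $\nu=\nu_k$. By Lemma \ref{lem:spline}(d), we may assume that $\rho$ is concentrated on $[-1,1]$.

Throughout this part, $j\ge0$ is the index with $2^{-j-1}<h\le2^{-j}$. Let $W_j(\xi)$ be the right side of Lemma \ref{lem:spline}(a) at $2^{-j}$, with the indicators removed, and let $Y_j=|\beta|W_j$. Then $|D|\le Y_j\lesssim|\beta|$, and $D(h,\cdot,z)$ is supported on a set of measure $\lesssim2^{-j}$.

The knots are the order statistics of independent uniform variables, and the bound in (a) is symmetric in them. Moreover, $\int_0^1(1\wedge h/|y-y'|)^u\,dy$ is $\lesssim h^{u\wedge1}$ for $u\ne1$, and $\lesssim h\log(e/h)$ for $u=1$. Writing $\E_\xi$ for expectation under $\mathcal U_k$, we get, for $0<u\ne1$,
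\begin{equation}\label{eq:mom}
\E_\xi W_j^u\lesssim2^{-jk(u\wedge1)},\qquad
\E_\xi|\Delta_h^rB_k(x)|^u\lesssim h^{1+k(u\wedge1)},\qquad
\E_\xi|\Delta_h^rB_k(x)|\lesssim h^{k+1}\log^k(e/h).
\end{equation}
In particular, $\E|\Delta_h^r\eta_k(x)|^2\lesssim h^{k+1}$, so $\eta_k\in\BB^s_{2,2}$ almost surely for all $s<(k+1)/2$. The standard embedding $\BB^s_{2,2}\subset\BB^\alpha_{p,q}$ for $\alpha<s-(1/2-1/p)_+$ settles the case $\alpha<s_k(2)$.

Now let $\alpha>s_k(2)$ and $\theta\notin\{1,p\}$, and assume \eqref{eq:test}. We construct an admissible pair satisfying \eqref{eq:three}. We may assume $a\not\equiv0$.

\smallskip\emph{Step 1: a regular majorant.} Choose $0<\theta_-<\theta<\theta_+<2$ so that $[\theta_-,\theta_+]$ contains neither $1$ nor $p$, and contains $q$ only if $q=\theta$. Choose $\epsilon>0$ with $\theta_-(1/\theta+\epsilon)<1<\theta_+(1/\theta-\epsilon)$. Put
\[
\bar\zeta(t)=\sup_{s>0}\zeta(s)\Big(\frac st\wedge\frac ts\Big)^\epsilon,\qquad
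\bar a(t)=t^{-1/\theta}\bar\zeta(t)\ge a(t),\qquad
\psi(y)=y^{\theta_-}\wedge y^{\theta_+}.
\]
As $a$ is nonincreasing, $\zeta_n:=\sup_{[2^n,2^{n+1}]}\zeta\le4^{1/\theta}\inf_{[2^{n-1},2^n]}\zeta$. So \eqref{eq:test} and $a\le1$ give $(\zeta_n)_{n\in\mathbb Z}\in\ell_q$; when $\theta<p\wedge q$ we use $\ell_\theta\subset\ell_q$. Since $\bar\zeta(2^n)^q\lesssim\sum_l\zeta_l^q2^{-\epsilon q|n-l|}$, also $(\bar\zeta(2^n))_n\in\ell_q$.

By construction, $a(s)/\bar a(t)\le(t/s)^{1/\theta}(s/t\vee t/s)^\epsilon$. Use \eqref{eq:rearr}, with the exponent $\theta_-$ for $s<t$ and $\theta_+$ for $s>t$. This gives $\int\psi(|\beta|/\bar a(t))\,d\rho\lesssim t$.

Let $(\tau_j,\kappa_j)=(1,2^{-jk})$ if $\theta>1$, and $(\tau_j,\kappa_j)=(2^{-jk},1)$ if $\theta<1$. Then $2^{-jk(u\wedge1)}=\tau_j^u\kappa_j$ for $u=\theta_\pm$. The expectation of a minimum is at most the minimum of the expectations, so \eqref{eq:mom} yields
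\begin{equation}\label{eq:key}
\int\psi\Big(\frac{|D|}{\tau_j\bar a(t)}\Big)d\nu\lesssim2^{-j}\kappa_jt,\qquad
\int\psi\Big(\frac{Y_j}{\tau_j\bar a(t)}\Big)d\nu\lesssim\kappa_jt.
\end{equation}

\smallskip\emph{Step 2: the first condition.} Take $b=b_j=\tau_j\bar a(2^j/\kappa_j)$. Then $\int\psi(|D|/b)\,d\nu\lesssim1$. Since $1\wedge y^2\le\psi(y)$, the first bound in \eqref{eq:adm} holds. Also
\[
2^{j\alpha}b_j=2^{j/(p\vee\theta)-j/\theta}\,\bar\zeta(2^j/\kappa_j)
\]
is in $\ell_q$, so $\|b\|_*<\infty$.

If $\theta<1$, then $a$ is integrable because $\zeta$ is bounded. Thus $\chi=0$, and $\theta_+<1$ gives $|m|\le b\int\psi(|D|/b)\,d\nu\lesssim b$. If $\theta>1$ and $\chi=1$, then $m=-\int D\,\I\{|D|>b\}\,d\nu$, and $\theta_->1$ gives the same bound. If $\theta>1$ and $\chi=0$, then $|m|\lesssim h^{k+1}\log^k(e/h)$ by \eqref{eq:mom}, while $\alpha<k+1$. In every case $\|m\|_*<\infty$.

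\smallskip\emph{Step 3: the other conditions when $\theta>p$.} Put $u=\theta_->p$. We have $\int F^p\,d\nu\le b^p\iint\psi(|D|/b)\,d\nu\,dx\lesssim b^p$. So $c=b$ is admissible, and $\int c^q\,d\mu<\infty$. Moreover $F\lesssim H_j:=2^{-j/p}Y_j\I\{Y_j>b_j\}$, and \eqref{eq:key} gives
\[
\int H_j^u\,d\nu\lesssim2^{-j(u/p-1)}b_j^u.
\]
If $q\ge u$, then $1\wedge G^q\le G^u\lesssim\sum_j(2^{j\alpha}H_j)^u$, which is $\nu$-integrable. If $q<u$, then $\int F^q\I\{F>c\}\,d\nu\le c^{q-u}\int F^u\,d\nu\lesssim c^q$, so $\int G^q\,d\nu<\infty$.

\smallskip\emph{Step 4: the other conditions when $\theta<p$.} Choose constants with $F\le C_12^{-j/p}Y_j\le C_22^{-j/p}|\beta|$, and take $c=c_j=C_22^{-j/p}\bar a(2^{jk})$. By \eqref{eq:key}, $\int\psi(F/c)\,d\nu\lesssim1$. Since $\theta_+<p$, the pair $b,c$ is admissible. The sequence $2^{j\alpha}c_j=C_2\bar\zeta(2^{jk})$ is in $\ell_q$, so $\int c^q\,d\mu<\infty$.

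If $q<\theta$, then $\int F^q\I\{F>c\}\,d\nu\le c^q\int\psi(F/c)\,d\nu\lesssim c^q$, and we are done.

Let $q\ge\theta$. Since $F>c$ forces $|\beta|>a(2^{jk})$,
\[
G^q\lesssim\sum_j(2^{jk/\theta}Y_j)^q\,\I\{|\beta|>a(2^{jk})\}=T_1+T_2,
\]
where $T_1$ collects the terms with $2^{jk}>|\beta|^{-\theta}$. By \eqref{eq:mom},
\begin{align*}
\E_\xi(1\wedge T_1)&\le\E_\xi T_1^{\theta_-/q}\lesssim\sum_{2^{jk}>|\beta|^{-\theta}}(2^{jk/\theta}|\beta|)^{\theta_-}2^{-jk}\lesssim|\beta|^\theta,\\
\E_\xi T_2&\lesssim\sum_{2^{jk}\le|\beta|^{-\theta}}(2^{jk/\theta}|\beta|)^q\,2^{-jk}\,\I\{|\beta|>a(2^{jk})\}.
\end{align*}
If $q>\theta$, the last sum is $\lesssim|\beta|^\theta$. If $q=\theta$, each nonzero term equals $|\beta|^\theta$. At $|\beta|=a(t)$ such terms require $t<2^{jk}\le a(t)^{-\theta}$, so their number is $\lesssim1+\log_+(1/\zeta(t))$. In both cases \eqref{eq:rearr} gives
\[
\int(1\wedge G^q)\,d\nu\lesssim\int_0^\infty\Phi_\theta(\zeta(t))\frac{dt}t.
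\]
This is finite by \eqref{eq:test} and the bound $\zeta(t)\le t^{1/\theta}$.

\medskip\noindent\textbf{Necessity.} Suppose that $\eta\in\BB$ almost surely. Let $b,c,F,G$ be given by Definition \ref{def:2} for the whole measure $\nu$, so that \eqref{eq:three} holds. Fix $k$ with $\alpha>s_k(2)$. We first prove
\begin{equation}\label{eq:nec}
\int_1^\infty\zeta(t)^q\frac{dt}t<\infty,
\end{equation}
and for this we allow $\theta\in\{1,p\}$.

Suppose that $\theta\ge p$. Let $(\tau,\kappa)=(1,h^k)$ if $\theta\ge1$, and $(\tau,\kappa)=(h^k,1)$ otherwise. Put $t=2/(c_0h\kappa)$. If $a(t)>0$, then $\rho(|\beta|\ge a(t))\ge t$. So Lemma \ref{lem:spline}(b) gives $\nu(|D|\ge c_0\tau a(t))\ge2$ for $h\le h_0$ and $1/4\le x\le1/2$. Since $\nu(|D|>b)\le1$, we get $b\ge c_0\tau a(t)$ there. Now $h^{-\alpha}\tau a(t)\asymp\zeta(t)$, so $\|b\|_*<\infty$ implies \eqref{eq:nec}.

Suppose that $\theta<p$. Put $d(h)=\|b(h,\cdot)\|_p+c(h)$, which is in $L_q(\mu)$. By Lemma \ref{lem:spline}(c),
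\begin{equation}\label{eq:low}
|\beta|h^{1/p}\lesssim\|D(h,\cdot,z)\|_p\lesssim d(h)+F\,\I\{F>c\},\qquad\xi\in\Gamma,\quad w\le h\le h_0.
\end{equation}
Under $\mathcal U_k$ restricted to $\Gamma$, the variable $v=w^k$ has a constant positive density on $(0,h_0^k)$. Take $C$ large. If $a(Ch^{-k})>0$, the set $\{\xi\in\Gamma,\ w\le h,\ |\beta|\ge a(Ch^{-k})\}$ has measure at least two, so it contains a point with $F\le c$. Thus \eqref{eq:low} gives $h^{-\alpha}d(h)\gtrsim\zeta(Ch^{-k})$, and \eqref{eq:nec} follows.

This proves \eqref{eq:test} when $\theta>p\wedge q$. The remaining case is $\theta<p$ and $\theta\le q$. Integrate the $q$th power of \eqref{eq:low} over $h\in[w,2w]$ against $\mu$. With $E(v)=\int_w^{2w}d(h)^q\,\mu(dh)$, we obtain
\[
\Big(1\wedge\big(|\beta|v^{-1/\theta}\big)^q-CE(v)\Big)_+\lesssim1\wedge G^q,\qquad\xi\in\Gamma,\quad w\le h_0/2.
\]
The right side is $\nu$-integrable. Integrate the left side using \eqref{eq:rearr}, and keep only the region $t>t_0$, $v<1/t$, with $t_0$ large. Over this region the integral of $E(v)$ is at most $\int_0^{1/t_0}E(v)\,dv/v\lesssim\int d^q\,d\mu<\infty$. The substitution $v=y/t$ therefore gives
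\[
\int_{t_0}^\infty\Big(\int_0^11\wedge\big(\zeta(t)y^{-1/\theta}\big)^q\,dy\Big)\frac{dt}t<\infty.
\]
By \eqref{eq:nec} and the monotonicity of $a$, we have $\zeta(t)\to0$. For $0<\zeta<1$, the inner integral is at least $\zeta^\theta$, and it equals $\zeta^\theta(1+\theta\log(1/\zeta))$ if $q=\theta$. This proves \eqref{eq:test}, and Theorem \ref{thm:2}. \qed

\begin{proof}[Proof of Corollary \ref{cor:1}]
If $\theta_k>\gamma_k$, then \eqref{eq:rearr} and monotonicity show that $\zeta$ decays like a negative power of $t$. So the integral in \eqref{eq:test} converges. If $\theta_k<\gamma_k$, then $\zeta$ is unbounded, since otherwise $\int_{|\beta|\le1}|\beta|^u\,d\rho_k<\infty$ for all $u>\theta_k$. So \eqref{eq:nec} fails. This proves the first two claims for all but finitely many $\alpha$, and the nesting of Besov spaces gives the remaining values.

Let $\alpha=\alpha^*=s_k(\gamma_k)$ for the listed families. If $\alpha^*\ge\min(S)+1/p$, apply the first assertion of Theorem \ref{thm:2}. Otherwise $\gamma_k>0$, so $\rho_k$ is stable and $\theta_k=\gamma_k$. Then $\zeta$ tends to a positive constant, and \eqref{eq:nec} fails.
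\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

(a) Lemma \ref{lem:spline}(a) gives $\|\Delta_h^rB_k(\cdot;\xi)\|_p\lesssim h^{1/p}$ uniformly in $\xi$. Hence $\|\Delta_h^r\eta\|_p\lesssim h^{1/p}\sum_i|\beta_i|$, and the sum is almost surely finite by \eqref{eq:L1}.

(b) For $n\ge1$, choose $\epsilon_n\in(0,1)$ with $\rho(|\beta|>\epsilon_n)\ge2^n$. Choose distinct $\xi^{(n)}\in\Gamma$ whose values $w_n$ of $w$ satisfy $\log(h_0/w_n)\ge(n/\epsilon_n)^n$. Let $\pi=\sum_n2^{-n}\delta_{\xi^{(n)}}$. The sets $\{|\beta|>\epsilon_n,\ \xi=\xi^{(n)}\}$ are disjoint, and each has $\nu_k$-measure at least one. Take $\alpha=1/p$. On the $n$th set, for $n\ge q$, Lemma \ref{lem:spline}(c) gives
\[
\|D(\cdot,\cdot,z)\|_*\gtrsim\epsilon_n\big(\log(h_0/w_n)\big)^{1/q}\ge n.
\]
So \eqref{eq:big} fails, and $\PP(\eta\in\BB^{1/p}_{p,q})<1$. Every $B_k(\cdot;\xi)$ lies in $\BB^{1/p}_{p,q}$ because $k\ge1$. The zero--one law of Theorem \ref{thm:1} now shows that the probability is zero. \qed

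\subsection{Proof of Theorem \ref{thm:4}}

For $1\le p,q<\infty$, the space $\BB$ is a separable Banach space. By mollification, every element of $\BB$ with compact support in $(0,1)$ lies in $\BB^\circ$. If $0<\alpha<1/p$, then $\BB^\circ=\BB$ (Triebel, 1983, Section 3.4.3).

\smallskip\emph{Step 1: $\Sigma$ lies in a translate of $\BB^\circ$.} As in the proof of Theorem \ref{thm:1}, write $\eta_\infty-\eta_\infty'=\sum_i\varepsilon_i\bar\beta_ig(\cdot,\bar\omega_i)$. Each term lies in $\BB$ by \eqref{eq:R}, and hence in $\BB^\circ$. Given the points, the Khintchine and Minkowski inequalities give, for $u=p\vee q$,
\[
\E_\varepsilon\Big\|\sum_{i>n}\varepsilon_i\bar\beta_ig(\cdot,\bar\omega_i)\Big\|_\BB^u\lesssim\Big(\sum_{i>n}\bar\beta_i^2\Big)^{u/2}+\Big\|\Big(\sum_{i>n}D(\cdot,\cdot,\bar z_i)^2\Big)^{1/2}\Big\|_*^u.
\]
The right side tends to zero by \eqref{eq:R} and dominated convergence. So $\eta_\infty-\eta_\infty'\in\BB^\circ$ almost surely. By Fubini's theorem, $\eta_\infty\in f_0+\BB^\circ$ almost surely for some nonrandom $f_0\in\BB$. If the infinite L\'evy measures are symmetric, then $-\eta_\infty$ has the law of $\eta_\infty$. In that case $2f_0\in\BB^\circ$, and we may take $f_0=0$.

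The finite sum $\eta-\eta_\infty$ has compact support in $(0,1)$, so it lies in $\BB^\circ$ whenever $\eta\in\BB$. Hence $\Sigma\subset f_0+\BB^\circ$. This finite sum vanishes with positive probability, so $\PP(\eta\in\BB)>0$. By separability, the closed set $\Sigma$ is nonempty.

\smallskip\emph{Step 2: adding a B-spline preserves $\Sigma$.} Let $k$ be as in the theorem. Fix $\eta_0\in\Sigma$, $f=\beta^*B_k(\cdot;\xi^*)$ with $\beta^*\ne0$, and $\delta>0$. By Lemma \ref{lem:spline}(d), the set
\[
O=\{(\beta,\xi):|\beta|>|\beta^*|/2,\ \|\beta B_k(\cdot;\xi)-f\|_\BB<\delta\}
\]
is open and nonempty, so $0<\nu_k(O)<\infty$. For some $n$ we have $\PP(\|\eta-\eta_0\|_\BB<\delta\mid N_k(O)=n)>0$. The law of $\eta$ given $N_k(O)=n+1$ is obtained from its law given $N_k(O)=n$ by adding one independent term with parameters in $O$. Therefore $\PP(\|\eta-\eta_0-f\|_\BB<2\delta)>0$, and $\eta_0+f\in\Sigma$.

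\smallskip\emph{Step 3: density.} Let $\phi\in C_c^\infty(0,1)$. Let $K_\epsilon$ be the B-spline of degree $k$ with equally spaced knots from $-\epsilon$ to $\epsilon$, normalized to have integral one. As $\epsilon\to0$, we have $\phi*K_\epsilon\to\phi$ in $C^r[0,1]$, and hence in $\BB$. For small $\epsilon$, Lemma \ref{lem:spline}(d) shows that $\phi*K_\epsilon=\int\phi(y)K_\epsilon(\cdot-y)\,dy$ is the integral of a continuous $\BB$-valued function. It is thus a limit in $\BB$ of Riemann sums, which are linear combinations of B-splines of degree $k$. So the closed span of these B-splines is $\BB^\circ$.

Steps 2 and 3 give $\Sigma+\BB^\circ\subset\Sigma$. With Step 1, this proves $\Sigma=f_0+\BB^\circ$. \qed

\end{document}
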